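# Point Identification and Optimal Estimation of Heterogeneous Treatment Effects with Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment is often studied in one population and deployed in another, where covariates are recorded that the study never measured. Yamin et al. (2024) bound the treatment effect conditional on these new covariates. We determine when smoothness shrinks the sharp bounds to a point. Suppose that, as functions of the $d$ shared covariates, the effect is $s$-smooth and the conditional law of the new covariates is $r$-smooth. For a generic covariate law, the effect is point identified if and only if $s>r$. This remains true when the new covariates are continuous, and when they confound the study and shift between populations in an unknown smooth way.

For discrete new covariates and $r>d/2$, we give bias-corrected confidence intervals and minimax lower bounds. With $q=s/(s-r)$ and $s\ge 3r$, the minimax rate is $n^{-1/(2q+d/s)}$ without confounding or shift, and $n^{-1/(2q^2+d/s)}$ with them. In the first case we find the rate for every $s>r$. Without smoothness in the shared covariates, we give closed-form sharp bounds that imply the earlier ones.

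## 1 Introduction

A hospital that adopts a treatment usually knows things about its patients that the supporting study did not record. The study may report effects by age, while the hospital also knows whether each patient lives alone. No dataset links living alone to treatment outcomes. Can the hospital still learn that the treatment helps one group and harms the other?

Formally, let $V$ be the shared covariates and $W$ the new ones. The object of interest is the *fully conditional* average treatment effect (CATE), which conditions on both. Theorem 1 of Yamin et al. (2024) bounds it using the fact that it averages to the *restricted* CATE, which conditions on $V$ alone. Their interval can be narrowed to the sharp bounds of Horowitz and Manski (1995) and Cross and Manski (2002), applied to each arm. It cannot be narrowed further without another restriction. All of these intervals treat each value of $V$ separately and contain the restricted CATE, so they can never show that $W$ matters.

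The restriction we study is that the effect varies smoothly with $V$. Fine-scale fluctuations in the restricted CATE must then come from fluctuations in the composition of $W$, and the target data reveal that composition. Comparing the two recovers the effect in each group.

We make three contributions. First, we find the exact smoothness threshold for generic point identification. Above it, three assumptions of Yamin et al. can be dropped: that $W$ is discrete, that the study is unconfounded given $V$ alone, and that the law of $W$ given $V$ is the same in both populations. Second, we construct bias-corrected intervals for the fully conditional CATE and derive minimax rates. These need no margin condition and no smoothness of the density of $V$. Finally, we give sharp bounds in a sensitivity model that allows continuous $W$ and assumes no smoothness in $V$. That result contains their Theorem 1.

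**Additional related work:** Fan et al. (2014) give sharp bounds on causal parameters when confounders are recorded in a separate sample. D'Haultfœuille et al. (2022) characterize identified sets under data combination through the convex order, which we use in Section 3.4. Their Proposition 4 is the closest point identification result we know. It covers a partially linear model with a constant coefficient on $W$, when no nonzero combination of $\mathbb E[W\mid V]$ lies in the function space allowed for the intercept. Ecological regression also yields point identification, under an ignorability assumption (Goodman, 1953; Kuriwaki and McCartan, 2026). We allow arbitrary smooth interactions between $V$ and $W$, and an unknown law of $W$ in the study.

The idea that a rough regressor can be separated from a smooth confounder comes from spatial statistics (Paciorek, 2010). Datta and Stein (2025) characterize when a constant slope between Gaussian fields is consistently estimable. Our roughness condition resembles the self-similarity condition of Giné and Nickl (2010), who prove an analogous genericity statement.

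Our proofs also borrow point derivations (Sherbert, 1964), optimal recovery weights (Donoho, 1994), split-sample instruments (Angrist and Krueger, 1995; Schur et al., 2026), and lower bounds from random signs (Robins et al., 2009; Kennedy et al., 2024).

## 2 Problem Setup

We observe $n$ independent, identically distributed units. Study units ($E=1$) reveal $V$, a binary treatment $A$, and the outcome $Y=Y^A$. Target units ($E=0$) reveal $V$ and $W$. Potential outcomes are bounded, and we rescale them to $[0,1]$.

Except in Section 3.4, $V$ has a positive density on $[0,1]^d$ in each of the three groups: target, treated and control. The covariate $W$ lies in a compact metric space $\mathcal W$ with at least two points. Fix a finite measure $\lambda$ on $\mathcal W$ with full support, taken to be counting measure when $\mathcal W$ is finite. Write $\langle f,g\rangle=\int fg\,d\lambda$. Let $\nu(v,w)$ be the density of $W$ given $V=v,E=0$, and define
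$$
\mu_a(v)=\mathbb E[Y\mid V=v,A=a,E=1],\qquad g_a(v,w)=\mathbb E[Y^a\mid V=v,W=w,E=1].
$$
Put $\Delta=\mu_1-\mu_0$. The fully conditional CATE is $\tau=g_1-g_0$. As in Yamin et al., we assume it is the same in both populations.

The Hölder norm $\|f\|_t$ is the maximum of the sup norms of the derivatives of order less than $t$ and the $(t+1-\lceil t\rceil)$-Hölder constants of the highest such derivatives. The corresponding space is $C^t$. We view functions of $(v,w)$ as functions of $v$ with values in $C(\mathcal W)$. Fix a noninteger $r>0$. We assume $\nu\in\mathcal N^r$, the set of strictly positive conditional densities in $C^r$, with the norm topology.

**Model 1 (no confounding or shift).** We have $A\perp Y^a\mid V,E=1$, and the law of $W$ given $V$ is the same in both populations. These are the causal assumptions of Yamin et al. In addition, $\tau\in C^s$.

**Model 2 (unknown confounding and shift).** We have $A\perp Y^a\mid V,W,E=1$. The density of $W$ given $V=v,A=a,E=1$ is proportional to $\omega_a(v,w)\nu(v,w)$ for an unknown $\omega_a>0$. The functions $g_a$ and $\omega_a$ lie in $C^s$.

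One may take $\omega_a=\mathbb P(A=a,E=1\mid v,w)/\mathbb P(E=0\mid v,w)$. Model 2 therefore lets $W$ drive both enrollment and treatment. The two models imply, respectively,
$$
\Delta=\langle\tau,\nu\rangle,\qquad\qquad \mu_a=\frac{\langle\omega_ag_a,\nu\rangle}{\langle\omega_a,\nu\rangle}. \tag{1}
$$

## 3 Methodology

### 3.1 From partial to point identification

In our notation, Theorem 1 of Yamin et al. states that for discrete $W$,
$$
\max\Big\{\frac{\Delta-(1-\nu)}{\nu},-1\Big\}\le\tau\le\min\Big\{\frac{\Delta+(1-\nu)}{\nu},1\Big\}. \tag{2}
$$
To combine information across values of $V$, we measure how much $\nu$ fluctuates at small scales. Let $\Pi$ be the polynomials in $v$ of degree at most $3\lceil s\rceil$. For a cube $I\subseteq[0,1]^d$ with side $b_I$, write $\operatorname{av}_I$ for the Lebesgue average over $I$, and set
$$
\operatorname{osc}_I(f)=b_I^{-r}\inf_{p\in\Pi}\operatorname{av}_I|f-p|,\qquad \Omega_v(f)=\limsup_{I\ni v,\ b_I\to0}\operatorname{osc}_I(f).
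$$
Both are seminorms, bounded by a constant times $\|f\|_r$.

**Definition (Roughness).** The density $\nu$ is *rough at $v$* if $\Omega_v(\langle u,\nu\rangle)>0$ for every nonconstant $u\in C(\mathcal W)$. It is *rough* if this holds on a dense set of $v$. For finite $\mathcal W$, it is *$\eta$-rough* if $\operatorname{osc}_I(\langle u,\nu\rangle)\ge\eta(\max u-\min u)$ for every $u$ and every cube $I$.

Roughness says that $\nu$ is no smoother than its stated order $r$. It concerns only the observed target distribution.

**Theorem 1.**

*(a) If $s>r$ and $\nu$ is rough, then in each of Models 1 and 2 the observed distribution determines $\tau(v,w)$ at every $(v,w)$.*

*(b) If $s>r$, the rough densities contain a dense $G_\delta$ subset of $\mathcal N^r$. For finite $\mathcal W$, those that are $\eta$-rough for some $\eta>0$ form an open dense subset.*

*(c) If $s\le r$, identification fails for every $\nu\in\mathcal N^r$. For each $(v,w)$, there are two laws with this $\nu$, belonging to both models, that have the same observed distribution and different values of $\tau(v,w)$.*

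Part (a) requires no known bound on any Hölder norm or on the strength of confounding. The intuition is that at small scales $\nu$ moves while the smooth functions in (1) are effectively frozen. We can therefore differentiate (1) with respect to $\nu$ while holding $v$ fixed. One derivative identifies the linear map in Model 1, and two identify the ratio in Model 2. All proofs are in the Appendix.

### 3.2 Estimation

For estimation, let $\mathcal W=\{0,\dots,k\}$ and $d/2<r<s$. The condition $r>d/2$ corresponds to the $o(n^{-1/4})$ rate for $\hat\nu$ used by Yamin et al.

Fix $L\ge4$. For $m\in\{1,2\}$, let $\mathcal M_m$ contain the laws in Model $m$ such that:

- for each of the three groups, its probability times its density of $V$ lies in $[1/L,L]$;
- $\|\nu\|_r,\|\mu_0\|_r,\|\mu_1\|_r\le L$;
- if $m=1$, then $\|\tau\|_s\le L$;
- if $m=2$, then $\|\omega_a\|_s,\|\omega_ag_a\|_s\le L$ and $\omega_a\ge1/L$.

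Let $\mathcal M_m(\eta)$ be the subclass where $\nu$ is $\eta$-rough. We estimate $\tau(v_0,w)$ at a fixed point. Throughout,
$$
q=\frac{s}{s-r},\qquad Q=q^m.
$$

Both equations in (1) have the form
$$
\theta\cdot z=0,\qquad \theta=(D,N),\qquad z=(\mu\nu,-\nu),
$$
and we want $N(v_0,w)/D(v_0,w)$. In Model 1, $(\mu,D,N)=(\Delta,1,\tau)$. In Model 2 we use $(\mu,D,N)=(\mu_a,\omega_a,\omega_ag_a)$ for each arm and subtract. Let $\Theta_m$ be the set of pairs with $\|D\|_s,\|N\|_s\le L$ and $D\ge1/L$, where $D\equiv1$ if $m=1$.

We need to know how far an approximate solution $\theta'=(D',N')$ can be from the true $\theta$. Put $x_0=1-\sum_{i=1}^kx_i$ and consider
$$
P(v,x)=\langle N(v),x\rangle\langle D'(v),x\rangle-\langle N'(v),x\rangle\langle D(v),x\rangle. \tag{3}
$$
This lies in $\mathcal P_m$, the space of polynomials of degree at most $m$ in $(x_1,\dots,x_k)$ with coefficients in $C^s$. For $P\in\mathcal P_m$, let $\|P\|_s$ be the largest Hölder norm of a coefficient, and let $|P|_B$ be the largest absolute value of a coefficient on a cube $B$. Write $P[\nu](v)=P(v,\nu(v))$. For the polynomial (3) and any $B\ni v_0$,
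$$
P[\nu]=\langle D,\nu\rangle\,\theta'\cdot z,\qquad \Big|\frac ND-\frac{N'}{D'}\Big|(v_0,w)\le C|P|_B. \tag{4}
$$
The inequality follows by evaluating (3) at a vertex of the simplex.

**Theorem 2.** *Let $\nu$ be $\eta$-rough with $\|\nu\|_r\le L$. For all sufficiently small $\epsilon$, all cubes $B$ of side $\epsilon^{1/s}$, and all $P\in\mathcal P_m$,*
$$
|P|_B\le\tfrac12\epsilon^{1-Q}\operatorname{av}_B|P[\nu]|+C\epsilon\|P\|_s.
$$
*The constant and the range of $\epsilon$ depend only on $d,k,r,s,L,\eta$.*

This already gives a plug-in method. Suppose $\hat\mu$ and $\hat\nu$ have uniform error at most $\zeta$, and put $\hat z=(\hat\mu\hat\nu,-\hat\nu)$. Keep every $\theta'\in\Theta_m$ with $\|\theta'\cdot\hat z\|_\infty\le C\zeta$. By (4) and Theorem 2, the resulting interval has length $O(\zeta^{1/Q})$. This bound inherits the slow rate for estimating a rough function, and we now improve it.

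### 3.3 Bias-Corrected Estimator

Set
$$
\zeta=n^{-r/(2r+d)}\log n,\qquad \epsilon=n^{-1/(2Q+d/s)}+(\zeta\log n)^{1/(Q-1)},\qquad h=\epsilon^{1/s}.
$$
Let $B\ni v_0$ be a cube of side $h$. The *local monomials* are $((v-v_0)/h)^j$ for $|j|<s$. A bar denotes the Taylor polynomial at $v_0$ of degree $\lceil s\rceil-1$. Let $\mathcal L$ be the finite set of functionals on $\mathcal P_m$ that evaluate one coefficient at one point of the regular grid of $(\lceil s\rceil+1)^d$ points in $B$.

A *fit at scale $b$* partitions $[0,1]^d$ into equal cubes of side comparable to $b$. In each cube and each group, it runs least squares on polynomials of degree less than $r$.

**Algorithm 1.**

1. Split the sample in half. On the first half, fit $\hat\mu,\hat\nu$ at scale $n^{-1/(2r+d)}$. Project them onto $[-1,1]$ and the simplex, respectively.
2. On the second half, fit $\tilde\mu,\tilde\nu$ at the finer scale $n^{-1/(2r)}$. Put $\tilde z=(\hat\mu\tilde\nu+\tilde\mu\hat\nu-\hat\mu\hat\nu,\,-\tilde\nu)$.
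3. For each $\ell\in\mathcal L$, choose $\phi_\ell:B\to[-1,1]$ to minimize, within $\epsilon$,
$$
\sup_{P\in\mathcal P_m,\ \|P\|_s\le1}\big|\ell(P)-\epsilon^{1-Q}\operatorname{av}_B(\phi_\ell P[\hat\nu])\big|.
$$
Let $\Phi$ contain all products of one $\phi_\ell$, one local monomial and one coordinate of $\hat\nu$.
4. Keep every $\theta'\in\Theta_m$ with $\|\theta'\cdot\hat z\|_\infty\le\kappa\zeta$ and $\max_{\phi\in\Phi}|\hat M_\phi(\theta')|\le\kappa\epsilon^Q$, where
$$
\hat M_\phi(\theta')=\operatorname{av}_B\big[\phi\{\theta'\cdot\hat z+\bar\theta'\cdot(\tilde z-\hat z)\}\big].
$$
5. Return the smallest closed interval containing the retained values of $N'(v_0,w)/D'(v_0,w)$, or $\{0\}$ if none is retained. In Model 2, subtract the control interval from the treated interval.

The term involving $\tilde z-\hat z$ removes the leading error of the first-stage fits.

**Theorem 3.** *For each $\alpha\in(0,1)$ there is a constant $\kappa$, depending only on $\alpha,d,k,r,s,L$, with the following property. Uniformly over $\mathcal M_m$, there is an event of probability at least $1-\alpha-o(1)$ on which the interval contains $\tau(v_0,w)$. If $\nu$ is $\eta$-rough, then on the same event, for large $n$, its length is at most $C\epsilon$. Moreover, $\epsilon\asymp n^{-1/(2Q+d/s)}$ whenever*
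$$
Q<1+\frac{2r}{d}+\frac rs. \tag{5}
$$

Coverage does not require roughness, and the algorithm does not use $\eta$. Condition (5) holds in both models if $s\ge3r$.

The next result shows that this rate cannot be improved for any covariate law, even a known one.

**Theorem 4.** *Fix any $\nu\in\mathcal N^r$ with $\|\nu\|_r\le L$. There is $c>0$ such that, for large $n$,*
$$
\inf_{\hat\tau}\ \sup\ \mathbb P\big\{|\hat\tau-\tau(v_0,w)|\ge c\,n^{-1/(2Q+d/s)}\big\}\ge\tfrac14,
$$
*where the supremum is over the laws in $\mathcal M_m$ with this $\nu$.*

Call $\epsilon_n$ the *minimax rate* if such a lower bound holds at $\epsilon_n$ and, for every $\alpha$, some estimator has error $O(\epsilon_n)$ with probability at least $1-\alpha-o(1)$ uniformly. Under (5), Theorems 3 and 4 show that the minimax rate over any nonempty $\mathcal M_m(\eta)$ is
$$
n^{-1/(2q^m+d/s)}.
$$
Setting $m=0$ gives the usual rate for $s$-smooth regression. Each differentiation with respect to $\nu$ thus costs one factor of $q$.

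In Model 1 we can also treat the remaining smoothness levels, using a second estimator that does use $\eta$.

**Theorem 5.** *For all $s>r>d/2$ and all sufficiently small $\eta>0$, the minimax rate over $\mathcal M_1(\eta)$ is $n^{-1/\max(e_1,e_2)}$, where*
$$
e_1=2q+\frac ds,\qquad e_2=1+\frac d{2s}+\frac{d+4r}{2(s-r)}.
$$

For $m=1$, condition (5) is equivalent to $e_1>e_2$. It therefore marks exactly where the rate changes.

### 3.4 Bounds in a sensitivity model

We now drop all smoothness in $v$ and allow arbitrary $V$. We keep the causal assumptions of Model 1. Fix $v$, let $\rho$ be the metric on $\mathcal W$, and let the law of $W$ given $V=v$ have full support. Consider the restrictions
$$
|\tau(v,w)-\Delta(v)|\le\delta,\qquad|\tau(v,w)-\tau(v,w')|\le\rho(w,w')\qquad\text{for all }w,w'. \tag{6}
$$
The first is the sensitivity model of Yamin et al. The second permits informative bounds at a single value of a continuous $W$.

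Let $F_a^{-1}$ be the quantile function of $Y$ given $V=v,A=a,E=1$. Let $F_\rho^{-1}$ be that of $\rho(w,W)$ given $V=v$. Define
$$
\Psi(p)=\min\Big\{\int_0^p\{F_1^{-1}(1-u)-F_0^{-1}(u)\}\,du,\ \ p\Delta(v)+\delta\min(p,1-p)\Big\}.
$$

**Theorem 6.** *Under (6), the values of $\tau(v,w)$ compatible with the observed law given $V=v$ form exactly the interval $[\gamma_\ell,\gamma_u]$, where*
$$
\gamma_u=\inf_{0<p\le1}\frac1p\Big\{\Psi(p)+\int_0^pF_\rho^{-1}(u)\,du\Big\},
$$
*and $-\gamma_\ell$ is the same expression with the arms exchanged.*

For finite $\mathcal W$ and $\rho=2\cdot\mathbf 1\{w\ne w'\}$, the second restriction is vacuous. The infimum is then attained at $p=\nu(v,w)$, since $\Psi$ is concave with $\Psi(0)=0$ and slopes in $[-1,1]$. Taking $\delta=2$ removes the first restriction as well and recovers the classical sharp bounds. The inequality $\Psi(p)\le\min\{p,\Delta+1-p\}$ then gives (2).

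## 4 A Worked Example

**Setup:** Let $d=1$, $r=3/4$ and $s=3$, with $W$ and $Y$ binary. Treatment is randomized and there is no shift in $W$. Take $g_0=1/2$, $g_1(v,1)=3/4$ and $g_1(v,0)=1/4$. By Theorem 1(b), we can choose an $\eta$-rough $\nu$ with values in $[0.49,0.51]$.

**Baselines:** Here $|\Delta|\le0.005$. Both (2) and the classical sharp bounds contain $[-0.95,0.95]$ at every $(v,w)$.

**Results:** Theorem 1 identifies the effects $1/4$ and $-1/4$ exactly. In Model 1, the plug-in bound on interval length is $n^{-9/40}$ up to logarithms, while Algorithm 1 attains the optimal $n^{-1/3}$. An analyst who allows unknown confounding and shift obtains $n^{-9/35}$, which is optimal in Model 2.

## 5 Discussion

Effects conditional on a covariate that a study never recorded are generically identified when they are smoother than the conditional law of that covariate. This holds even under smooth confounding and shift.

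The smoothness gap is a substantive assumption. Genericity is relative to $C^r$, and an infinitely smooth $\nu$, such as a logistic model, is not rough. In that case our intervals remain valid but need not shrink. Theorem 6 applies when smoothness in $V$ is itself in doubt.

Several questions remain open. In Model 2, our upper and lower bounds do not match when (5) fails. Our rates cover finite $\mathcal W$ and known smoothness parameters. We have not studied the computation or finite-sample performance of Algorithm 1.

## Appendix

Constants $c,C$ may change from line to line. They never depend on $n$ or on the size of a cube.

### A.1 Preliminaries

We use the following standard facts about Hölder spaces (see Hörmander, 1976, Appendix A).

- On a cube of side $b$, a function is within $Cb^t\|f\|_t$ of its Taylor polynomial of degree $\lceil t\rceil-1$.
- Products satisfy $\|fg\|_t\le C(\|f\|_\infty\|g\|_t+\|f\|_t\|g\|_\infty)$.
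- If $f$ is bounded in $C^t$ and bounded away from zero, then $1/f$ is bounded in $C^t$.
- Functions on $[0,1]^d$ extend to $\mathbb R^d$ with comparable norm.

Let $S_b$ be convolution at bandwidth $b\le1$ with a smooth, compactly supported kernel of order greater than $s$. For $s>r$, the usual kernel estimates give
$$
\|S_bf\|_r\le C\|f\|_r,\qquad\|S_bf\|_s\le Cb^{r-s}\|f\|_r,\qquad\|f-S_bf\|_\infty\le Cb^r\|f\|_r. \tag{7}
$$

Take a compactly supported orthonormal wavelet that lies in $C^{\lceil s\rceil+1}$ and is orthogonal to $\Pi$ (Daubechies, 1988). Choose $k$ of its translates at one level that are supported in the unit cube, with $k=1$ if $\mathcal W$ is infinite. Rescale their arguments to each dyadic cube $I$. This gives mutually orthogonal, uniformly bounded functions $\psi_{I,i}$ supported in $I$. Define
$$
c_{I,i}(f)=b_I^{-r}\int f\psi_{I,i}\Big/\int\psi_{I,i}^2.
$$
For scalar $f$, orthogonality to $\Pi$ gives $|c_{I,i}(f)|\le C\operatorname{osc}_I(f)$. For bounded coefficients $\xi_{I,i}$,
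$$
f=\sum_{I,i}b_I^r\xi_{I,i}\psi_{I,i}\quad\text{satisfies}\quad c_{I,i}(f)=\xi_{I,i},\qquad\|f\|_r\le C\sup|\xi_{I,i}|. \tag{8}
$$
To see the norm bound, note that the cubes of side $b$ contribute $O(b^{r-j})$ to a derivative of order $j$. Bound an increment between $v$ and $v'$ by summing separately over $b>|v-v'|$ and $b\le|v-v'|$. Both sums are geometric because $r$ is not an integer.

### A.2 Identification: Theorem 1(a) and (c)

Let $s>r$ and fix $v$. For scalar functions in $C^r$, write $f\approx g$ if $\Omega_v(f-g)=0$. Taylor approximation gives $f\approx0$ for every $f\in C^s$.

Suppose $f,g\in C^r$ vanish at $v$, and let $T_f,T_g$ be their Taylor polynomials there. On a cube of side $b$ containing $v$,
$$
fg-T_fT_g=(f-T_f)g+T_f(g-T_g)=O(b^{r+\min(r,1)}).
$$
Since $T_fT_g\in\Pi$, we get $fg\approx0$. The same argument applies to the pairing $\langle f,g\rangle$. Applying it to $f-f(v)$ and $g-g(v)$ yields
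$$
fg\approx f(v)g+g(v)f,\qquad \frac fg\approx\frac{f-(f/g)(v)\,g}{g(v)},\qquad\langle u,\nu\rangle\approx\langle u(v),\nu\rangle\ \text{ for }u\in C^s. \tag{9}
$$
The quotient rule, for $g>0$, is the product rule applied to $(f/g)g$.

If $\nu$ is rough at $v$ and $u\in C(\mathcal W)$, then
$$
\langle u,\nu\rangle\approx0\ \text{ and }\ \langle u,\nu(v)\rangle=0\quad\Longrightarrow\quad u=0. \tag{10}
$$
Indeed, the first condition makes $u$ constant and the second makes the constant zero.

**Model 1.** If $\tau$ and $\tau'$ give the same observed law, then $\langle\tau-\tau',\nu\rangle\equiv0$ by (1) and continuity. By (9) and (10), $\tau(v)=\tau'(v)$ wherever $\nu$ is rough. Continuity extends this to all $v$.

**Model 2.** Fix an arm and drop its subscript. Put
$$
Z=\langle\omega,\nu\rangle,\qquad R=\omega/Z,\qquad G=R(g-\mu).
$$
These functions lie in $C^r$, with $\langle R,\nu\rangle\equiv1$ and $\langle G,\nu\rangle\equiv0$. Applying (9) to $\mu=\langle\omega g,\nu\rangle/Z$ gives
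$$
\mu\approx\langle G(v),\nu\rangle.
$$
Let primes denote a second solution with the same $\mu$ and $\nu$. By (10) and continuity, $G=G'$ everywhere.

Now fix $w$ and apply (9) to $G(\cdot,w)=\omega(\cdot,w)\{g(\cdot,w)-\mu\}/Z$. This gives
$$
G(\cdot,w)\approx-R(v,w)\mu-G(v,w)\frac{Z}{Z(v)}\approx-\big\langle R(v,w)G(v)+G(v,w)R(v),\ \nu\big\rangle.
$$
Subtract the same relation for the second solution, and put $U=R-R'$. Both $G(v)$ and $U(v)$ have mean zero under $\nu(v)$. Wherever $\nu$ is rough, (10) therefore gives
$$
U(v,w)G(v,\cdot)+G(v,w)U(v,\cdot)=0.
$$
Evaluating at $w$ shows $(UG)(v,w)=0$. By continuity $UG\equiv0$, and so
$$
g-g'=\frac GR-\frac G{R'}=-\frac{UG}{RR'}=0.
$$

**Part (c).** Let $s\le r$, and let $u$ be the distance to $w$. Take binary outcomes, randomized treatment, no shift, $g_0=1/2$ and $g_1=1/2+t(u-\langle u,\nu\rangle)$. Since $C^r\subseteq C^s$, this law belongs to both models for small $t$. The observed law does not depend on $t$, because $\mu_0=\mu_1=1/2$. However, $\tau(v,w)=-t\langle u,\nu(v)\rangle$ and $\langle u,\nu(v)\rangle>0$. ∎

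### A.3 Genericity: Theorem 1(b)

The set $\mathcal N^r$ is open in a closed affine subspace of a Banach space, so Baire's theorem applies to it. Let $(f_j)$ be dense in $\{f\in C(\mathcal W):\langle f,1\rangle=0\}$, and put
$$
\mathcal U_j=\{u\in C(\mathcal W):\|u\|_\infty\le1,\ \langle u,f_j\rangle\ge1\}.
$$
Every nonconstant $u$ with $\|u\|_\infty\le1$ lies in some $\mathcal U_j$: take $f_j$ close to a large multiple of $u$ minus its $\lambda$-average. For nonempty $\mathcal U_j$, define
$$
O_{v,j}=\Big\{\nu:\inf_{u\in\mathcal U_j}\Omega_v(\langle u,\nu\rangle)>0\Big\}.
$$
This set is open because $\Omega_v(f)\le C\|f\|_r$.

To see that it is dense, take dyadic cubes $I$ shrinking to $v$. The functions $c_{I,1}(\nu)$ are bounded in $L_2(\lambda)$, so a subsequence converges weakly to some $c_*$. Add $t\,b_I^r\psi_{I,1}f_j$ to $\nu$ for every second cube in that subsequence. By (8), the result $\nu'$ is within $O(t)$ of $\nu$, and it lies in $\mathcal N^r$ for small $t>0$.

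For $u\in\mathcal U_j$, the numbers $c_{I,1}(\langle u,\nu'\rangle)$ have both $\langle u,c_*\rangle$ and $\langle u,c_*\rangle+t\langle u,f_j\rangle$ as limit points. One of these has absolute value at least $t/2$. Thus $\nu'\in O_{v,j}$. Intersecting over $j$ and a countable dense set of $v$ proves the first claim.

Now let $\mathcal W=\{0,\dots,k\}$. Openness follows from $\operatorname{osc}_I(f)\le C\|f\|_r$. For density, form the matrix $\Gamma_I=(c_{I,i}(\nu_w))_{1\le i,w\le k}$ for each dyadic $I$, where $\nu_w=\nu(\cdot,w)$. Increase all its singular values by $t$, which changes each entry by at most $t$.

By (8), a perturbation of $\nu_1,\dots,\nu_k$ of norm $O(t)$ realizes all these changes at once. Adjust $\nu_0$ to keep the sum equal to one. The new density $\nu'$ satisfies
$$
C\operatorname{osc}_I\Big(\sum_{w\ge1}u_w\nu'_w\Big)\ge t|u|
$$
on every dyadic cube. Every cube contains a dyadic cube with at least a quarter of its side, and adding a constant to $u$ does not change the oscillation. Hence $\nu'$ is $ct$-rough. ∎

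### A.4 Stability: Theorem 2

In this subsection $\nu$ denotes $(\nu_1,\dots,\nu_k)$.

**Lemma 1.** *Let $p_0\in\Pi$, and let $p$ be a vector of $k$ polynomials of degree at most $2\lceil s\rceil$. On every cube $I$ of side $b$,*
$$
\sup_I|p|\le Cb^{-r}\operatorname{av}_I|p_0+p\cdot\nu|.
$$

*Proof.* Let $v'$ maximize the max norm $|p|$ on $I$. Let $I'\subseteq I$ be a cube of side $tb$ containing $v'$. Equivalence of norms on polynomials gives $|p-p(v')|\le Ct|p(v')|$ on $I'$. With $T$ the Taylor polynomial of $\nu$ at $v'$,
$$
p_0+p\cdot\nu=p(v')\cdot\nu+\{p_0+(p-p(v'))\cdot T\}+(p-p(v'))\cdot(\nu-T).
$$
The term in braces lies in $\Pi$. By $\eta$-roughness,
$$
\operatorname{av}_{I'}|p_0+p\cdot\nu|\ge(\eta-Ct)(tb)^r|p(v')|.
$$
Fix $t$ with $Ct\le\eta/2$, and use $\operatorname{av}_I\ge t^d\operatorname{av}_{I'}$ for nonnegative functions. ∎

Let $\nabla P$ and $H$ be the gradient and Hessian of $P\in\mathcal P_2$ in $x$. The Hessian depends only on $v$.

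**Lemma 2.** *On every cube $I$ of side $b$,*
$$
\operatorname{av}_I|\nabla P[\nu]|\le C\big\{b^{-r}\operatorname{av}_I|P[\nu]|+b^{s-r}\|P\|_s+b^r\operatorname{av}_I|H|\big\}.
$$

*Proof.* Replace the coefficients of $P$ by their Taylor polynomials on $I$. This changes $P[\nu]$, $\nabla P[\nu]$ and $H$ by $O(b^s\|P\|_s)$, which the middle term absorbs. With $T$ a Taylor polynomial of $\nu$ on $I$,
$$
P[\nu]=P[T]+\nabla P[T]\cdot(\nu-T)+O(b^{2r}|H|),\qquad\nabla P[\nu]=\nabla P[T]+O(b^r|H|).
$$
Apply Lemma 1 with $p=\nabla P[T]$ and $p_0=P[T]-p\cdot T$. ∎

Let $h=\epsilon^{1/s}$. Let $A_0,A_1,A_2$ be the averages over $B$ of $|P[\nu]|$, $|\nabla P[\nu]|$ and $|H|$. For any $b\le h$, partition $B$ into equal cubes of side in $[b/2,b]$. Averaging Lemma 2 gives
$$
A_1\le C(b^{-r}A_0+b^{s-r}\|P\|_s+b^rA_2).
$$
Let $t$ be small with $t^{1/(s-r)}\le h$, and recall that $r/(s-r)=q-1$.

If $m=1$, then $A_2=0$. Taking $b=t^{1/(s-r)}$ gives $A_1\le C(t^{1-q}A_0+t\|P\|_s)$.

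If $m=2$, apply this last bound to each component of $\nabla P$. Also use $b=t^{q/(s-r)}$ for $P$ itself. We obtain
$$
A_2\le C(t^{1-q}A_1+t\|P\|_s),\qquad A_1\le C(t^{q-q^2}A_0+t^q\|P\|_s+t^{q^2-q}A_2).
$$
Substitution gives
$$
A_2\le C(t^{1-q^2}A_0+t\|P\|_s+t^{(q-1)^2}A_2),
$$
and the last term can be absorbed for small $t$.

In both cases, $A_0+A_1+A_2\le C(t^{1-Q}A_0+t\|P\|_s)$. At each $v$, the coefficients of $P$ are bounded by $C(|P[\nu]|+|\nabla P[\nu]|+|H|)$. For each coefficient $f$, Taylor approximation and equivalence of norms on polynomials give $\sup_B|f|\le C(\operatorname{av}_B|f|+h^s\|f\|_s)$. Therefore
$$
|P|_B\le C_1\{t^{1-Q}A_0+(t+\epsilon)\|P\|_s\}.
$$
Take $t=C_2\epsilon$ with $C_1C_2^{1-Q}\le1/2$. The requirement $t^{1/(s-r)}\le\epsilon^{1/s}$ holds for small $\epsilon$. ∎

### A.5 Bias Correction: Theorem 3

The *design* consists of the values of $V$ and the group labels. Put $\sigma=(nh^d)^{-1/2}$.

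**Lemma 3.** *Uniformly over $\mathcal M_m$, there is a design event of probability $1-o(1)$ on which the following hold conditionally on the design. The fits at scale $n^{-1/(2r+d)}$ have uniform error at most $\zeta$ with probability $1-o(1)$. Each fit $\tilde f$ at scale $n^{-1/(2r)}$ satisfies, for every fixed $\phi\in L_2(B)$,*
$$
\mathbb E\big[\{\operatorname{av}_B\phi(\tilde f-f)\}^2\big]\le C\sigma^2\operatorname{av}_B\phi^2. \tag{11}
$$

*Proof.* At either scale $b$, the quantity $nb^d$ grows as a power of $n$, because $r>d/2$. In each cell and group, divide the Gram matrix of the rescaled monomials by $nb^d$. Its expectation has eigenvalues in $[c,C]$. By Bernstein's inequality and a union bound, the same holds for all the empirical matrices with probability $1-o(1)$, with different constants.

On this event, each fitted coefficient is a sum of $O(nb^d)$ independent bounded responses with weights $O(1/(nb^d))$. The fit reproduces polynomials, so its bias is $O(b^r)$ uniformly. Hoeffding's inequality bounds the uniform error by $C\{b^r+(\log n/(nb^d))^{1/2}\}$ with probability $1-o(1)$. This is $o(\zeta)$ at the first scale, and projection preserves that order.

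At the second scale the bias is $O(n^{-1/2})=O(\sigma)$. Cells are conditionally independent, so the variance of $\operatorname{av}_B(\phi\tilde f)$ is at most
$$
\frac{C}{h^{2d}nb^d}\sum_I\Big(\int_{I\cap B}|\phi|\Big)^2\le C\sigma^2\operatorname{av}_B\phi^2
$$
by Cauchy–Schwarz. ∎

For large $n$, our choice of $\epsilon$ gives
$$
\zeta^2\le\sigma\le\epsilon^Q,\qquad\zeta\epsilon^{1-Q}\le1/\log n. \tag{12}
$$

**Coverage.** For any $\theta'\in\Theta_m$,
$$
\hat M_\phi(\theta')-\operatorname{av}_B(\phi\,\theta'\cdot z)=\operatorname{av}_B\big[\phi(\theta'-\bar\theta')\cdot(\hat z-z)\big]+\operatorname{av}_B\big[\phi\,\bar\theta'\cdot(\tilde z-z)\big].
$$
The first term is $O(h^s\zeta)=O(\epsilon^Q)$. The two blocks of $\tilde z-z$ are
$$
\hat\mu(\tilde\nu-\nu)+(\tilde\mu-\mu)\hat\nu-(\hat\mu-\mu)(\hat\nu-\nu)\qquad\text{and}\qquad-(\tilde\nu-\nu).
$$
Each coordinate of $\bar\theta'$ is a combination of local monomials with bounded coefficients. Up to $O(\zeta^2)$, the second term is therefore a combination, with bounded coefficients, of a fixed number of averages of the form in (11). Their weights are bounded, do not depend on $\theta'$, and depend only on the first half of the sample.

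Condition on that half and apply Markov's inequality to the squares. With probability at least $1-\alpha-o(1)$, simultaneously for all $\theta'\in\Theta_m$, all $\phi\in\Phi$, and both arms if $m=2$,
$$
|\hat M_\phi(\theta')-\operatorname{av}_B(\phi\,\theta'\cdot z)|\le\kappa\epsilon^Q,\qquad\|\theta'\cdot(\hat z-z)\|_\infty\le\kappa\zeta, \tag{13}
$$
where $\kappa=C/\sqrt\alpha$. Roughness has not been used. The true $\theta$ satisfies $\theta\cdot z=0$, so it is retained on this event.

**Existence of good weights.** Now assume $\eta$-roughness. On $B$ we have $|P[\hat\nu]-P[\nu]|\le C\zeta|P|_B$. Theorem 2 and (12) give, for large $n$ and all $P\in\mathcal P_m$,
$$
|\ell(P)|\le|P|_B\le\epsilon^{1-Q}\operatorname{av}_B|P[\hat\nu]|+C\epsilon\|P\|_s.
$$
By Hahn–Banach, the functional $(P[\hat\nu],P)\mapsto\ell(P)$ extends to $L_1(B)\times\mathcal P_m$, dominated by the norm $(f,P)\mapsto\epsilon^{1-Q}\operatorname{av}_B|f|+C\epsilon\|P\|_s$. On the first factor, the extension equals $\epsilon^{1-Q}\operatorname{av}_B(\phi f)$ for some $|\phi|\le1$. On the second, it is bounded by $C\epsilon\|P\|_s$. Thus the weights in Step 3 satisfy
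$$
\big|\ell(P)-\epsilon^{1-Q}\operatorname{av}_B(\phi_\ell P[\hat\nu])\big|\le C\epsilon\|P\|_s. \tag{14}
$$
They can be selected measurably from a countable $L_1$-dense set of functions bounded by one.

**Length.** Let $\theta'$ be retained, and define $P$ by (3), so that $\|P\|_s\le C$. By (13), $\|\theta'\cdot z\|_\infty\le2\kappa\zeta$ and $|\operatorname{av}_B(\phi\,\theta'\cdot z)|\le2\kappa\epsilon^Q$ for all $\phi\in\Phi$.

The function $\phi_\ell\langle\bar D,\hat\nu\rangle$ is a combination of elements of $\Phi$ with bounded coefficients. Also, $\langle\bar D,\hat\nu\rangle=\langle D,\nu\rangle+O(\epsilon+\zeta)$ on $B$. By (4) and (12),
$$
|\operatorname{av}_B(\phi_\ell P[\nu])|\le C\epsilon^Q+C(\epsilon+\zeta)\zeta\le C\epsilon^Q.
$$
Replacing $\nu$ by $\hat\nu$ and using (14) gives $|\ell(P)|\le C\epsilon+C|P|_B/\log n$.

Values on the grid determine a polynomial of degree less than $s$. Taylor approximation therefore gives $|P|_B\le C\max_\ell|\ell(P)|+C\epsilon$. Combining the last two bounds yields $|P|_B\le C\epsilon$ for large $n$, and (4) bounds the length.

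Finally, the second term in the definition of $\epsilon$ is negligible when
$$
\frac{r}{(2r+d)(Q-1)}>\frac1{2Q+d/s},
$$
which rearranges to (5). ∎

### A.6 Lower Bound: Theorem 4

Let $V$ be uniform in every group, with probabilities $1/2,1/4,1/4$ for target, treated and control. Given $V$, $W$ and the group, let $Y^a$ be Bernoulli with mean $g_a(V,W)$. Set $g_0=1/2$ and $\omega_0=1$. We construct two laws that differ observably only through $\mu_1$.

Put
$$
\epsilon=n^{-1/(2Q+d/s)},\qquad h=\epsilon^{1/s},\qquad b=\epsilon^{1/(s-r)},\qquad\beta(v)=c_1\epsilon\,\chi\big((v-v_0)/h\big).
$$
Here $\chi$ is a smooth compactly supported function with $\chi(0)=1$, and $c_1$ is a small constant. Let $x(w')=\mathbf 1\{w'=w\}$. Let $p=\nu(\cdot,w)$, extended to $\mathbb R^d$, and put $y=S_bp$.

By (7), $\|y\|_r\le C$, $\|y\|_s\le C/\epsilon$ and $\|p-y\|_\infty\le Cb^r=C\epsilon^{q-1}$. The product inequality and $b\le h$ give
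$$
\|\beta(x-y)\|_s+\|\beta(x-y)^2\|_s\le Cc_1,\qquad\|\beta(p-y)\|_r\le Cc_1\epsilon. \tag{15}
$$

**Model 1.** Take $\omega_1=1$, and compare $g_1=1/2$ with $g_1=1/2+\beta(x-y)$. The regressions $\mu_1$ differ by $\beta(p-y)=O(c_1\epsilon^q)$.

**Model 2.** The first law has $\omega_1=1$ and $g_1=1/4+x/2$. For the second, put $b'=b^q$ and
$$
f=\frac{\beta(p-y)^2}{2\{1+\beta(p-y)\}},\qquad\omega_1=1+\beta(x-y),\qquad g_1=\frac14+\frac x2-\frac{\beta(x-y)^2}{2\omega_1}+S_{b'}f.
$$
Both $\omega_1$ and
$$
\omega_1g_1=\Big(\frac14+\frac y2+S_{b'}f\Big)\omega_1+\frac{x-y}2
$$
are affine in $x$, so averaging them over $\nu$ replaces $x$ by $p$. By (1),
$$
\mu_1=\frac14+\frac p2-(f-S_{b'}f).
$$
The product inequality gives $\|f\|_r\le Cc_1(\epsilon h^{-r}b^{2r}+\epsilon b^r)\le Cc_1\epsilon^q$. By (7),
$$
\|S_{b'}f\|_r\le Cc_1\epsilon^q,\qquad\|S_{b'}f\|_s\le Cc_1,\qquad\|f-S_{b'}f\|_\infty\le Cc_1\epsilon^{q^2}.
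$$

**Conclusion.** By these bounds and (15), both laws in each pair belong to $\mathcal M_m$ for small $c_1$ and large $n$. Their values of $\tau(v_0,w)$ differ by at least a constant times $c_1\epsilon$, because $y(v_0)\to p(v_0)<1$ and $\epsilon^q=o(\epsilon)$.

Their regressions $\mu_1$ are bounded away from $0$ and $1$. They differ by $O(c_1\epsilon^Q)$ on a set of volume $O(h^d)$ and agree elsewhere. The Kullback–Leibler divergence between the two sample laws is thus at most $Cc_1^2nh^d\epsilon^{2Q}=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point argument completes the proof. ∎

### A.7 The Full Rate in Model 1: Theorem 5

Let $\epsilon=n^{-1/\max(e_1,e_2)}$, $h=\epsilon^{1/s}$ and $b\asymp\epsilon^{1/(s-r)}$. Let $B\ni v_0$ be a cube of side $h$, and put $J=(h/b)^d$ and $\sigma=(nh^d)^{-1/2}$. The definitions of $e_1$ and $e_2$ give
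$$
\sigma\le C\epsilon b^r,\qquad\sqrt J\sigma^2\le C\epsilon b^{2r}. \tag{16}
$$

**Upper bound.** Take $h/b$ to be an integer. Give $L_2(B)$ the inner product $(f,g)=\operatorname{av}_B(fg)$ and norm $\|\cdot\|$. Let $\mathsf P_b$ be the orthogonal projection onto functions that lie in $\Pi$ on each cell of the grid of side $b$. For a small constant $t$ with $1/t$ an integer, $\mathsf R=\mathsf P_{tb}-\mathsf P_b$ is an orthogonal projection of rank $O(J)$.

Write $\Delta=\tau_0+u\cdot\nu$, where $\nu=(\nu_1,\dots,\nu_k)$, $\tau_0=\tau(\cdot,0)$ and $u_i=\tau(\cdot,i)-\tau_0$. Let $X$ be the vector of products of a local monomial and a coordinate of $\nu$. Then $\bar u\cdot\nu=\vartheta\cdot X$ for a bounded vector $\vartheta$ whose entries include $u(v_0)$.

For a unit vector $\xi$, write $f=\xi\cdot X=p\cdot\nu$. Lemma 1 gives $\|f-\mathsf P_bf\|\ge cb^r\operatorname{av}_B|p|\ge cb^r$. Taylor approximation of $\nu$ gives $\|f-\mathsf P_bf\|\le Cb^r$ and $\|f-\mathsf P_{tb}f\|\le C(tb)^r$. For small $t$, all eigenvalues of $(\mathsf RX,X^\top)$ are therefore of order $b^{2r}$.

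On a cell of side $b$, let $T$ be a Taylor polynomial of $\nu$. The residual $e=\Delta-\vartheta\cdot X$ equals
$$
\{\tau_0+(u-\bar u)\cdot T\}+(u-\bar u)\cdot(\nu-T).
$$
The first part is within $Cb^s$ of $\Pi$, and the second is $O(h^sb^r)$. Hence $\|\mathsf Re\|\le C\epsilon b^r$.

Using fits at scale $n^{-1/(2r)}$, form $X'$ from the first half of the sample and $\tilde X,\tilde\Delta$ from the second. Define $\hat\vartheta$ by
$$
(\mathsf RX',\ \tilde\Delta-\hat\vartheta\cdot\tilde X)=0,
$$
setting it to zero if the system is singular. Summing (11) over an orthonormal basis of the range of $\mathsf R$ gives $\|\mathsf RX'\|=O_{\mathbb P}(b^r+\sqrt J\sigma)$. Now expand
$$
(\mathsf RX',\tilde X^\top)-(\mathsf RX,X^\top)=(X'-X,\mathsf RX^\top)+(\mathsf RX',\tilde X^\top-X^\top),
$$
$$
(\mathsf RX',\tilde\Delta-\vartheta\cdot\tilde X)=(\mathsf RX,\mathsf Re)+(X'-X,\mathsf Re)+\big(\mathsf RX',\ \tilde\Delta-\Delta-\vartheta\cdot(\tilde X-X)\big).
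$$
Apply (11), conditioning on the first half for the last term in each line. By (16), both right sides are $O_{\mathbb P}(\epsilon b^{2r})$. Thus $\hat\vartheta-\vartheta=O_{\mathbb P}(\epsilon)$, uniformly over the class.

It remains to estimate $\tau_0(v_0)$. Let $K$ be the polynomial of degree less than $s$ with $(K,p)=p(v_0)$ for all such polynomials $p$. It is uniformly bounded on $B$. Since $e=\tau_0+O(\epsilon)$ on $B$, (11) gives
$$
(K,\ \tilde\Delta-\hat\vartheta\cdot\tilde X)=\tau_0(v_0)+O_{\mathbb P}(\epsilon).
$$
Adding the estimate of $u_w(v_0)$ when $w\ge1$ proves the upper bound.

**Lower bound.** For signs $\xi_I$ indexed by dyadic cubes, put
$$
\nu_i=\frac1{k+1}+c_0\sum_Ib_I^r\xi_I\psi_{I,i}\quad(1\le i\le k),\qquad\nu_0=1-\sum_{i\ge1}\nu_i.
$$
For small $c_0$, (8) shows that all these densities are at least $1/(2k+2)$ and have norm at most $L$. Each matrix $\Gamma_I$ is $\pm c_0$ times the identity. As in A.3, the densities are therefore all $\eta_0$-rough for one $\eta_0>0$. Take $\eta\le\eta_0$.

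If $e_1\ge e_2$, Theorem 4 applies. Suppose instead that $e_2>e_1$, so that $nb^{d+2r}\asymp\epsilon^{e_2-e_1}\to0$.

Take $b$ dyadic. Give the sign $+1$ to cubes of side greater than $b$. Give each cube of side $b$ an independent uniform sign, shared by all its dyadic subcubes. On such a cube $I$,
$$
\nu=\nu^\circ+\xi_I\nu^I,\qquad|\nu^I|\le Cb^r,\qquad\|\nu^\circ\|_s\le Cb^{r-s},
$$
where $\nu^\circ$ consists of the constant and the coarser terms.

Use the design, $\beta$ and $x$ of A.6, with no shift and $g_0=1/2$. Compare the null $g_1=1/2$ with the alternative $g_1=1/2+\beta(x-\nu_w^\circ)$. As in (15), all these laws lie in $\mathcal M_1(\eta)$. The two values of $\tau(v_0,w)$ do not depend on the signs, and they differ by at least $c_1\epsilon/(2k+2)$. Under the alternative, $\mu_1=1/2+\xi_I\beta\nu_w^I$ on $I$.

Condition on the design. The cubes are independent under both mixtures. Consider a cube with $n_I$ observations, and use the law obtained by setting $\xi_I=0$ as the reference. Given the sign, the likelihood is $\prod_i(1+\xi_IU_i)$, where the $U_i$ are independent and centered under the reference law:

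- For a target unit, $U_i=(\nu^I/\nu^\circ)(V_i,W_i)=O(b^r)$.
- For a treated unit under the alternative, $U_i=2(2Y_i-1)(\beta\nu_w^I)(V_i)=O(c_1\epsilon b^r)$.
- In all other cases, $U_i=0$.

Averaging over the sign gives the alternative density $p_1=\sum_{|S|\text{ even}}\prod_{i\in S}U_i$. The null density $p_0$ is the same sum over sets containing no treated unit. Every term of $p_1-p_0$ contains a treated unit and at least one other unit. Orthogonality of the products gives
$$
\mathbb E(p_1-p_0)^2\le Cc_1^2\,n_I(n_I-1)\,\epsilon^2b^{4r}\exp(Cn_Ib^{2r}).
$$
The arithmetic–geometric mean inequality gives $p_0\ge\prod_{i\text{ target}}(1-U_i^2)^{1/2}\ge\exp(-Cn_Ib^{2r})$. The conditional Kullback–Leibler divergence is at most $\mathbb E[(p_1-p_0)^2/p_0]$, so it obeys the displayed bound with a larger $C$.

Since $n_I$ is binomial with parameters $(n,b^d)$ and $nb^{d+2r}\to0$,
$$
\mathbb E\big[n_I(n_I-1)\exp(Cn_Ib^{2r})\big]\le Cn^2b^{2d}.
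$$
Only $O(J)$ cubes meet the support of $\beta$, and the other cubes contribute nothing. The total divergence is at most $Cc_1^2n^2\epsilon^2h^db^{d+4r}\le Cc_1^2$. Le Cam's argument applied to the two mixtures finishes the proof. ∎

### A.8 Sharp Sensitivity Bounds: Theorem 6

Work conditionally on $V=v$, and write $t=\gamma_u$.

**Validity.** Fix $p\in(0,1]$. Using independent randomization to break ties, choose an event $S$ of probability $p$ on which $\rho(w,W)$ takes its smallest values. By the second restriction in (6),
$$
\mathbb E[\tau(v,W)\mathbf 1_S]\ge p\,\tau(v,w)-\int_0^pF_\rho^{-1}.
$$
The left side equals $\mathbb E[(Y^1-Y^0)\mathbf 1_S]$ in the study population, where $Y^a$ has law $F_a$. By the rearrangement inequality, it is at most the first term in $\Psi(p)$. Applying the first restriction in (6) on $S$ and on its complement shows that it is at most the second term. Thus $\tau(v,w)\le t$.

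**Attainment.** The function $\Psi$ is concave, with $\Psi(0)=0$ and $\Psi(1)=\Delta$. Hence $t\ge\Delta$. Taking $p=1$ shows $t-\mathbb E\rho(w,W)\le\Delta$. By continuity, there is $c\le t$ such that
$$
\tau^*(w')=\max\{t-\rho(w,w'),\ c\}
$$
has mean $\Delta$. This function satisfies the second restriction in (6), and $\tau^*(w)=t$.

Let $\Psi^*(p)$ be the integral of the quantile function of $\tau^*(W)$ over $[1-p,1]$, and let $p_*=\mathbb P\{\tau^*(W)>c\}$. For $p\le p_*$,
$$
\Psi^*(p)=pt-\int_0^pF_\rho^{-1}\le\Psi(p).
$$
On $[p_*,1]$, the function $\Psi^*$ is affine, with $\Psi^*(1)=\Psi(1)$. Concavity gives $\Psi^*\le\Psi$ everywhere.

Comparing with the second term of $\Psi$ as $p\to0$ and $p\to1$ gives $|\tau^*-\Delta|\le\delta$ almost surely. By continuity and full support, this holds everywhere.

Comparing with the first term shows that $\tau^*(W)$ is dominated in the convex order by $D^*=F_1^{-1}(1-U)-F_0^{-1}(U)$, where $U$ is uniform. Strassen's (1965) theorem states that this ordering implies a coupling with $\mathbb E[D^*\mid\tau^*(W)]=\tau^*(W)$. Draw $W$, then $D^*$ given $\tau^*(W)$, then $U$ given $D^*$. Set $Y^1=F_1^{-1}(1-U)$ and $Y^0=F_0^{-1}(U)$, and assign the group independently with its observed probabilities. This law reproduces the observed one and has CATE $\tau^*$.

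Exchanging the arms gives the lower endpoint. Mixtures of the two extremal laws attain every value in between. ∎
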